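# A Square-Root Law for Descent and Ascent Steps in NC-PŁ Minimax Optimization with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized gradient descent ascent moves the minimizing player with probability $p$ and the maximizing player otherwise. We determine how the work can be divided between the players when gradients are exact and the objective is nonconvex in $x$ and Polyak–Łojasiewicz in $y$ (NC-PŁ). Let $\kappa$ be the condition number and $T=L\Delta/\epsilon^2$. Up to absolute constants, and for small $\epsilon$, an $\epsilon$-stationary point can be found with $N_x$ gradients in $x$ and $N_y$ gradients in $y$ if and only if
$$N_x\ge\sqrt\kappa\,T,\qquad N_y\ge\kappa T,\qquad N_xN_y\ge\kappa^2T^2 .$$
Thus no algorithm is optimal for both players, and $m\le\kappa$ ascent steps per descent step save a factor of order exactly $\sqrt m$ in descent steps. The lower bound covers all randomized algorithms. The whole boundary is attained by varying $p$ in an inertial version of randomized gradient descent ascent.

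## 1 Introduction

Adversarial training and generative modeling lead to problems of the form
$$\min_{x}\max_{y}F(x,y),\qquad \phi(x):=\max_yF(x,y).$$
The two partial gradients often have different costs. Epoch stochastic gradient descent ascent (ESGDA) takes $m$ ascent steps for each descent step. Its randomized counterpart, RSGDA (Sebbouh, Cuturi, and Peyré 2022), descends with probability $p$. Liu, Li, Yuan, and Yao (2023) analyzed RSGDA under the NC-PŁ condition and proposed a rule for choosing $p$. They also observed that the best number of inner steps appears to lie beyond classical analyses.

Three gaps remain, even with exact gradients. First, their rule optimizes an upper bound for one method, so it does not tell us what other methods can gain from extra ascent steps. Second, the known optimal complexity $\Theta(\kappa T)$ (Yang et al. 2022; Pan and Li 2026) counts full gradients and cannot distinguish the players. Third, that lower bound is for deterministic algorithms.

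We close these gaps. Our contributions are as follows.

- We give an inertial randomized method that, for every $p\in[1/\kappa,1/2]$, uses $O(\kappa T\sqrt p)$ descent queries and $O(\kappa T/\sqrt p)$ ascent queries.
- We prove that every point of this curve is optimal among all randomized algorithms. The lower bound still holds if any run of consecutive descent queries is charged as one query.
- We deduce the exact value of an inner loop of length $m$, and the optimal $p$ for any prices of the two gradients.

| Result | $N_x/T$ | $N_y/T$ |
|---|---|---|
| RSGDA with exact gradients, from the analysis of Liu et al. (2023) | $O(\kappa)$ | $O(\kappa^2)$ |
| Smoothed GDA, leading term (Yang et al. 2022) | $O(\kappa)$ | $O(\kappa)$ |
| This paper, optimal for each $p\in[1/\kappa,1/2]$ | $\Theta(\kappa\sqrt p)$ | $\Theta(\kappa/\sqrt p)$ |

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results and explains the ideas. Full proofs are in the appendices.

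## 2 Related work

**PŁ condition in minimax optimization.** Nouiehed et al. (2019) analyzed multi-step ascent for NC-PŁ problems. Yang et al. (2022) obtained $O(\kappa T)$ with the proximal anchor of Zhang et al. (2020). Pan and Li (2026) proved a matching bound for deterministic methods, following the lower bound of Yue, Fang, and Lin (2023) for PŁ minimization. These are the closest results to ours. Ha (2026) showed that plain two-timescale GDA needs order $\kappa^2T$ steps.

**Other minimax optimization.** Under strong concavity, $\widetilde O(\sqrt\kappa\,T)$ full gradients suffice (Lin, Jin, and Jordan 2020), and this order is necessary (Li et al. 2021; Zhang et al. 2021). The trade-off found here is therefore caused by nonconcavity. In convex optimization, gradient sliding shows that two oracle counts can often be optimized together (Lan 2016). Luo, Rodomanov, and Stich (2026) study partial-gradient oracles and communication for convex-concave games.

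**Techniques.** Our algorithm combines the anchor with accelerated inexact proximal steps (Monteiro and Svaiter 2013; Lin, Mairal, and Harchaoui 2015). It replaces loops by coin tosses, as in RSGDA and in Kovalev, Horváth, and Richtárik (2020). The kinetic term in our Lyapunov function follows Jin, Netrapalli, and Jordan (2018).

The lower bound uses Nesterov's (2004) convex chain, the nonconvex chains of Carmon et al. (2020), and random rotations as in Woodworth and Srebro (2016). Inserting dual chains between primal variables is due to Li et al. (2021) and Zhang et al. (2021). Pan and Li (2026) use a gated PŁ chain rescaled by a perspective transformation. Our new ingredient is a block that can be crossed in two ways, at different costs to the two players.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, $t_+=\max\{t,0\}$, and $t_-=\max\{-t,0\}$. The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz. Put $\phi^*=\inf\phi$ and
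$$D(x,y)=\phi(x)-F(x,y),\qquad M(x)=\phi(x)-\min_u\{\phi(u)+L\|u-x\|^2\}.$$

### 3.2 Assumptions

**Assumption 1 (Smoothness).** $F$ is jointly $L$-smooth on a product of Euclidean spaces.

**Assumption 2 (PŁ condition in $y$).** The inner maximum is attained, and $\|\nabla_yF\|^2\ge2\mu D$ everywhere. We write $\kappa=L/\mu$ and take $\kappa\ge2$.

**Assumption 3 (Initial gap).** The starting point satisfies $\phi(x_0)-\phi^*+D(x_0,y_0)\le\Delta$.

**Lemma 1 (Nouiehed et al. 2019, Lemma A.5).** *Under Assumptions 1 and 2, $\phi$ is $2\kappa L$-smooth, and $\nabla\phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$ of $F(x,\cdot)$.*

A nonnegative $\ell$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\ell f$. Hence
$$\|\nabla\phi\|^2\le4\kappa L(\phi-\phi^*),\qquad \|\nabla\phi-\nabla_xF\|^2\le6\kappa LD,\qquad \|\nabla_yF\|^2\le2LD.\tag{1}$$
Also, $\phi+\frac L2\|\cdot\|^2$ is convex, being a maximum of convex functions.

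### 3.3 Optimality

A point $x$ is *$\epsilon$-stationary* if $\|\nabla\phi(x)\|\le\epsilon$. Our lower bound uses this criterion. Our upper bound controls the larger quantity
$$h(x,y)=\|\nabla\phi(x)\|^2+\|\nabla_xF(x,y)\|^2+\kappa^2\|\nabla_yF(x,y)\|^2 .$$
Up to constants, this is the measure with which Liu et al. (2023) certify both Stackelberg-type and Nash-type stationarity.

### 3.4 Descent and ascent queries

A *descent query* at $(x,y)$ returns $F(x,y)$ and $\nabla_xF(x,y)$. An *ascent query* returns $F(x,y)$ and $\nabla_yF(x,y)$. An algorithm knows $L,\mu,\Delta,\epsilon$. It may choose the types and locations of its queries in any adaptive, randomized way.

We call $(N_x,N_y)$ *feasible* if some algorithm makes at most $N_x$ descent and $N_y$ ascent queries, and returns an $\epsilon$-stationary point with probability at least $1/2$. This must hold on every instance satisfying Assumptions 1–3, in every dimension.

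A *round* is a descent query immediately preceded by an ascent query. Throughout, $T=L\Delta/\epsilon^2$.

## 4 The trade-off between descent and ascent

### 4.1 Motivation of inertial RGDA

Tie $x$ to an anchor $z$ by adding $\frac\lambda2\|x-z\|^2$ to $F$. The best response in $x$ then moves slowly, and one descent step per $\lambda/L$ ascent steps is enough to track it. By itself this saves nothing, since the anchor also moves $\lambda/L$ times more slowly. Momentum on the anchor reduces the slowdown to $\sqrt{\lambda/L}$.

> **Algorithm 1: Inertial randomized gradient descent ascent**
>
> **Inputs:** $(x_0,y_0)$ and $p\in[1/\kappa,1/2]$.
>
> Set $\lambda=100L/p$, $\delta=\sqrt p/10$, $q=1/(2000\kappa)$, $x=\bar x=z=x_0$ and $y=y_0$.
>
> At each iteration, make one of three moves:
>
> - **Ascent**, with probability $1-p$: $\;y\leftarrow y+\nabla_yF(x,y)/L$.
> - **Descent**, with probability $p-q$: $\;x\leftarrow z-\nabla_xF(x,y)/\lambda$.
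> - **Anchor**, with probability $q$: compute $v=z-\bar x-\nabla_xF(x,y)/\lambda$. Then set, in order, $\bar x\leftarrow x$, $\;z\leftarrow x+(1-\delta)v$, $\;x\leftarrow z$.
>
> During a warm-up of $\lceil12\kappa\ln\kappa\rceil$ iterations, replace $q$ by $0$.

Each iteration makes one query, which is a descent query with probability $p$.

### 4.2 Convergence under NC-PŁ condition

**Theorem 1.** *Under Assumptions 1–3, the iterates of Algorithm 1 after the warm-up satisfy*
$$\sum_{t}\mathbb E\,[M(x_t)+D(x_t,y_t)]\lesssim\frac{\kappa\Delta}{\sqrt p},$$
*where the sum runs over the whole infinite trajectory.*

*Remarks.* Yang et al. (2022) and Liu et al. (2023) use the Lyapunov function $\phi+C(\phi-F)$. We use an anchored version, and add a kinetic energy and a term coupling momentum to the proximal displacement. The momentum then pays for the dual error created by moving the anchor. This avoids the logarithmic loss of nested acceleration.

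**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold, $T\ge\ln^2\kappa$ and $p\in[1/\kappa,1/2]$. One run of Algorithm 1, followed by $O(\ln\kappa)$ short runs on a regularized problem, finds $(x,y)$ with $h(x,y)\le\epsilon^2$ with probability at least $1/2$, using*
$$N_x\lesssim\kappa T\sqrt p,\qquad N_y\lesssim\kappa T/\sqrt p .$$

### 4.3 Lower bound under NC-PŁ condition

**Theorem 3 (Lower bound).** *Let $\kappa$ and $T$ exceed an absolute constant. Suppose a randomized algorithm makes a bounded number of queries, including at most $N_y$ ascent queries and at most $R$ rounds. If it finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions 1–3, then*
$$R\gtrsim\sqrt\kappa\,T,\qquad N_y\gtrsim\kappa T,\qquad R\,N_y\gtrsim\kappa^2T^2 .$$

*Remarks.* The second inequality already extends the bound of Pan and Li (2026) to randomized algorithms. The third is the main point.

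For each integer $1\le J\lesssim\sqrt\kappa$, we build an instance with order $JT$ consecutive blocks. An algorithm can cross a block by alternating between the players about $\kappa/J^2$ times. It can also follow a purely dual path of length about $\kappa$. This second path gives the PŁ condition: whenever the first is blocked, the second supplies a large enough ascent direction. Counting crossings gives $JR+N_y/J\gtrsim\kappa T$, and we optimize over $J$.

**Corollary 1 (Feasible region).** *There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge C$ and $T\ge\ln^2\kappa$. The conditions*
$$N_x\ge\gamma\sqrt\kappa\,T,\qquad N_y\ge\gamma\kappa T,\qquad N_xN_y\ge\gamma^2\kappa^2T^2$$
*are necessary for feasibility with $\gamma=c$, and sufficient with $\gamma=C$.*

In particular, an algorithm with the optimal $O(\sqrt\kappa\,T)$ descent queries needs $\Omega(\kappa^{3/2}T)$ ascent queries.

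### 4.4 Selection of $p$

We keep the setting of Corollary 1.

**Corollary 2 (Square-root law).** *Among algorithms that never make more than $m\ge1$ consecutive ascent queries, the optimal number of descent queries is*
$$\Theta\Big(\kappa T\big/\sqrt{\min\{m,\kappa\}}\Big).$$

**Proposition 1.** *Suppose descent and ascent queries cost $c_x,c_y>0$. The optimal worst-case cost is*
$$\Theta\Big(\big(\sqrt\kappa\,c_x+\kappa\sqrt{c_xc_y}+\kappa\,c_y\big)T\Big).$$
*It is attained in Theorem 2 by taking $p$ to be the point of $[1/\kappa,1/2]$ nearest to $c_y/c_x$.*

*Remarks.* The rule is to spend about equally on the two players whenever this interval allows it. For exact gradients, Liu et al. (2023) recommend $p=\Theta(1/\kappa)$ for RSGDA. For an optimal method, that is the right order exactly when $c_x\gtrsim\kappa c_y$.

## 5 Conclusion

We have determined, up to constants, all feasible divisions of work between the players of an NC-PŁ problem with exact gradients. Their costs obey a product law, which fixes both the value of an inner loop and the best $p$.

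The lower bound also applies to bounded-variance oracles, since an exact oracle is one, but our upper bound is for exact gradients only. The hard instances have very large dimension. We have not optimized constants or tested the algorithm numerically.

## Appendix A. Proofs in Section 4.2

### Proof of Theorem 1

At a given state, write
$$g=\nabla_xF(x,y),\qquad r=g+\lambda(x-z),\qquad s=z-\bar x,\qquad e=D(x,y)+\|r\|^2/\lambda,$$
$$K=\tfrac\lambda2\|s\|^2,\qquad W=\|r\|^2/\lambda-F(x,y)-\tfrac\lambda2\|x-z\|^2 .$$
Primes denote values after a move. Note that $\delta^2\lambda=L$ and $\delta\le1/10$.

Let $d(x)=x-\arg\min_u\{\phi(u)+L\|u-x\|^2\}$. The objective here is $L$-strongly convex. Hence its minimizer is $2$-Lipschitz in $x$, the map $d$ is $3$-Lipschitz, and $M(x)\ge\frac L2\|d(x)\|^2$. Define
$$V=\phi(\bar x)+K+\tfrac1{20}\big(\phi(\bar x)+W\big),\qquad X=\lambda\langle s,d(\bar x)\rangle,\qquad \mathcal L=V+\tfrac\delta{16}X-\phi^* .$$

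**Step 1: $\mathcal L\ge0$.** The function $F(\cdot,y)+\frac\lambda2\|\cdot-z\|^2$ is $(\lambda-L)$-strongly convex and has gradient $r$ at $x$. Its value at $\bar x$ is therefore at least $-W$. This gives $\phi(\bar x)+W\ge-K$. Moreover,
$$\delta|X|\le K+\tfrac L2\|d(\bar x)\|^2\le K+\phi(\bar x)-\phi^* .$$
The two bounds prove the claim.

**Step 2: Ascent and descent moves.** These change $\mathcal L$ only through $W$. Let $b=\nabla_yF(x,y)$. An ascent move raises $F$ by at least $\|b\|^2/(2L)$ and changes $r$ by at most $\|b\|$. Thus
$$W'-W\le-\frac{\|b\|^2}{2L}+\frac{2\|r\|\|b\|+\|b\|^2}{\lambda}\le-\frac{\|b\|^2}{4L}+\frac{8L}{\lambda}\,\frac{\|r\|^2}\lambda .$$
A descent move has $x'=x-r/\lambda$ and $r'=\nabla_xF(x',y)-g$, so $\|r'\|\le L\|r\|/\lambda$. By strong convexity,
$$W'-W\le\Big(\frac{L^2}{\lambda^2}-1+\frac{1+L/\lambda}2\Big)\frac{\|r\|^2}\lambda\le-\frac{\|r\|^2}{3\lambda}.$$
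Weight these bounds by $1-p\ge1/2$ and $p-q\ge p/2$. By Assumption 2 and $p\ge1/\kappa$, their total contribution to $\mathbb E[W'-W]$ is at most
$$-\frac{\|b\|^2}{8L}-\frac p{12}\,\frac{\|r\|^2}\lambda\le-\frac e{12\kappa}.\tag{2}$$

**Step 3: The effect of an anchor move on $V$.** We have
$$s=v+g/\lambda,\qquad x-\bar x=v+r/\lambda,\qquad K=\tfrac\lambda2\|v\|^2+\langle g,v\rangle+\tfrac{\|g\|^2}{2\lambda}.$$
Put $Z=(\delta-\delta^2/2)\lambda\|v\|^2$, so that $K'=\frac\lambda2\|v\|^2-Z$. Smoothness gives
$$\phi(\bar x)\ge F(\bar x,y)\ge\phi(x)-D-\langle g,v+r/\lambda\rangle-L\|v\|^2-L\|r\|^2/\lambda^2 .$$
Since $\langle g,r\rangle\le\|g\|^2/4+\|r\|^2$, the quantity $A=\phi(\bar x)+K$ satisfies
$$A'-A\le-Z-\frac{\|g\|^2}{4\lambda}+L\|v\|^2+2e.\tag{3}$$
From $x-z=(r-g)/\lambda$ we get $W\ge-F(x,y)-\|g\|^2/\lambda$. From $x'=z'=x+(1-\delta)v$ we get
$$W'\le-F(x,y)-(1-\delta)\langle g,v\rangle+2\|g\|^2/\lambda+L\|v\|^2 .$$
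Using $\delta\langle g,v\rangle\le\|g\|^2/(2\lambda)+L\|v\|^2/2$, we obtain
$$(W'-K')-(W-K)\le Z+4\|g\|^2/\lambda+\tfrac32L\|v\|^2.\tag{4}$$
Now $V=\frac{21}{20}A+\frac1{20}(W-K)$. Therefore (3) and (4) yield
$$V'-V\le-\frac{\delta\lambda}2\|v\|^2-\frac{\|g\|^2}{16\lambda}+2.1\,e.\tag{5}$$

**Step 4: The effect of an anchor move on $X$.** Write $d=d(x)$. The inequality $\phi(x-d)\ge F(x,y)-\langle g,d\rangle-\frac L2\|d\|^2$ gives
$$\langle g,d\rangle\ge M(x)+\tfrac L2\|d\|^2-D .$$
Consequently,
$$\begin{aligned}X'-X&=-\delta\lambda\langle v,d\rangle-\langle g,d\rangle+\lambda\langle s,d-d(\bar x)\rangle\\&\le\tfrac\lambda2\|v\|^2-M(x)+D+3\lambda\|v+g/\lambda\|\,\|v+r/\lambda\|\\&\le-M(x)+7\lambda\|v\|^2+3\|g\|^2/\lambda+3e .\end{aligned}$$
Together with (5), this shows that an anchor move has $\mathcal L'-\mathcal L\le-\frac\delta{16}M(x)+3e$. Combining with (2), and conditioning on the current state,
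$$\mathbb E[\mathcal L']-\mathcal L\le-\frac e{240\kappa}+3qe-\frac{q\delta}{16}M(x)\le-\frac{q\delta}{16}\big(M(x)+D(x,y)\big).\tag{6}$$

**Step 5: Warm-up and summation.** We always have $\phi^*+W\le e$. Initially $e\le\Delta+12\kappa L\Delta/\lambda\le\kappa\Delta$ by (1). During the warm-up, (2) gives
$$\mathbb E[\phi^*+W']\le\big(1-\tfrac1{12\kappa}\big)(\phi^*+W).$$
At its end, $\mathbb E[\phi^*+W]\le\Delta$, while $\bar x=z=x_0$ still holds. Hence $\mathbb E\mathcal L\le2\Delta$. Summing (6) and using Step 1 bounds the series by $32\Delta/(q\delta)$. ∎

### Proof of Theorem 2

Run Algorithm 1 for $O(\kappa T/\sqrt p)$ iterations after the warm-up, and pick an iterate $(\hat x,\hat y)$ uniformly from these. By Theorem 1 we can ensure
$$\mathbb E[M(\hat x)+D(\hat x,\hat y)]\le c\,\epsilon^2/L$$
for any fixed $c>0$.

Let $\hat F=F+L\|x-\hat x\|^2$. This function is $3L$-smooth and satisfies Assumption 2 with the same $\mu$ and $D$. Its primal function $\hat\phi$ is $L$-strongly convex, with minimizer $x^*=\hat x-d(\hat x)$. Define
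$$\hat\Delta(x,y)=\hat\phi(x)-\hat\phi(x^*)+D(x,y).$$
Then $\hat\Delta(\hat x,\hat y)=M(\hat x)+D(\hat x,\hat y)$.

Let $\hat M$ be the analogue of $M$ for $\hat\phi$ and $3L$. Testing $u=x+(x^*-x)/12$ in its definition gives $\hat M(x)\ge(\hat\phi(x)-\hat\phi(x^*))/24$. So a run on $\hat F$ of length $O(\kappa\ln\kappa+\kappa/\sqrt p)$, with output selected as above, halves $\hat\Delta$ in expectation.

After $\lceil2\log_2\kappa\rceil$ such runs, $\mathbb E\hat\Delta\le c\epsilon^2/(\kappa^2L)$. We also have
$$\|\nabla\phi(x^*)\|^2=4L^2\|d(\hat x)\|^2\le8LM(\hat x),\qquad\|x-x^*\|^2\le2\hat\Delta/L .$$
Lemma 1 and (1) now give $h\lesssim LM(\hat x)+\kappa^2L\hat\Delta$. For small $c$, it follows that $\mathbb Eh\le\epsilon^2/4$.

The total number of iterations is
$$I\lesssim\kappa(T+\ln\kappa)/\sqrt p+\kappa\ln^2\kappa\lesssim\kappa T/\sqrt p .$$
Abort if the number of descent queries would exceed $4pI$. By Markov's inequality, aborting and $h>\epsilon^2$ each have probability at most $1/4$. ∎

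## Appendix B. Proofs in Section 4.3

The notation of Appendix A is not used here. We begin with a standard observation.

**Lemma 2.** *Let $f$ be $\ell$-smooth, and suppose $0\le f^*-f\le C\|\nabla f\|^2$ everywhere for some number $f^*$. Then each $y$ is within distance $C'\|\nabla f(y)\|$ of a point where $f=f^*$. The constant $C'$ depends only on $\ell$ and $C$.*

*Proof.* Gradient ascent with step $1/\ell$ reduces $f^*-f$ by at least the fraction $1/(2\ell C)$ per step. Each step has length at most $\sqrt{2(f^*-f)/\ell}$. Sum the geometric series. ∎

### B.1 Gates

Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/100,\infty)$. Define
$$\sigma(t)=1-\int_0^t(\min\{s,2-s\})_+\,ds,\qquad B(c,t)=\operatorname{sign}(c)\int_0^{t_+}\min\{|c|,s\}\,ds .$$
The derivatives $\partial_cB=(t-|c|)_+$ and $\partial_tB=\operatorname{sign}(c)\min\{|c|,t_+\}$ are Lipschitz.

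A *gate* of amplitude $\alpha$ is
$$\Gamma(\alpha,o,o',r)=\alpha^2\chi(o/\alpha)\,\chi(o'/\alpha)\,\sigma(r/\alpha)\quad\text{for }\alpha>0,$$
and $\Gamma=0$ for $\alpha\le0$.

Each partial derivative of $\Gamma$ is a sum of terms $\alpha h_1(o/\alpha)h_2(o'/\alpha)h_3(r/\alpha)$. Here each $h_i$ is bounded, Lipschitz, and locally constant outside $[0,2]$. Such terms are Lipschitz and tend uniformly to zero as $\alpha\downarrow0$. Thus $\Gamma$ is $O(1)$-smooth on $\mathbb R^4$.

Call a gate *live* at a point where $\Gamma>0$. The definition gives three properties.

- **(G1)** $0\le\Gamma\le\alpha_+^2$, $\ \partial_\alpha\Gamma\ge0$, $\ \partial_o\Gamma\le0$, $\ \partial_{o'}\Gamma\le0$, and $0\le-\partial_r\Gamma\le\min\{\alpha_+,r_+\}$.
- **(G2)** If $o\le0$, then $\partial_o\Gamma=0$, and likewise for $o'$. If $o,o'\le0$ and $r\le\alpha$, then $r_++\partial_r\Gamma=0$.
- **(G3)** A live gate has $\alpha>0$ and $o,o'<\alpha/100$. A gate that is not live has zero gradient.

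### B.2 A block with two routes

Fix integers $1\le k\le n$. Let $N=C_0n$, where $C_0\ge10$ is an absolute constant chosen below. For a threshold $\theta\ge0$, put $\vartheta=4^{2n+4}\theta$.

The primal variables of a block are an *input* $a$ and a vector $\xi\in\mathbb R^k$, whose last entry $\xi_k$ is the *output*. The dual variables are $y=(w,u,v)\in\mathbb R^{2n}\times\mathbb R^k\times\mathbb R^k$. With an auxiliary scalar $\nu\ge0$, set
$$a_j=a-j\vartheta,\qquad c_i=a_{2i}-\xi_i-\nu .$$
Each dual coordinate $y_j$ has a target, an amplitude and two openers:

| $y_j$ | target $\tau_j$ | amplitude $\alpha_j$ | openers $o_j,\ o_j'$ |
|---|---|---|---|
| $w_l$ | $\nu-4^l\theta$ | $\nu-4^l\theta+\theta$ | $w_{l-1},\ 0$ |
| $u_i$ | $a_{2i-1}$ | $a_{2i-1}+3\theta$ | $\xi_{i-1},\ w_{n+i}$ |
| $v_i$ | $c_i+\theta$ | $a_{2i}+3\theta$ | $u_i,\ w_{n+i}$ |

Let $r_j=\tau_j-y_j$ and $\Gamma_j=\Gamma(\alpha_j,o_j-\theta,o_j'-\theta,r_j)$. The coordinates $w_1$ and $u_1$ have no gate, so $\Gamma_j=0$ for them. Define
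$$\Lambda_0=\frac N2\nu^2+\sum_iB(c_i,v_i-\theta)-\frac12\sum_j(r_j)_+^2-\frac{\|y\|^2}{2N},\qquad\Lambda=\Lambda_0-\sum_j\Gamma_j,$$
$$G(a,\xi,y;\theta)=\min_{\nu\ge0}\Lambda+\frac{k(a-\theta)_+^2}{2(N+1)} .$$

**Smoothness.** For fixed $\theta$, the function $\Lambda-N\nu^2/2$ is a sum of $O(1)$-smooth terms, each in boundedly many variables. The variable $a$ occurs in $O(k)$ terms, $\nu$ in $O(n)$ terms, and every other variable in $O(1)$ terms. The sum is therefore $O(1)$-smooth in $(\sqrt k\,a,\xi,y,\sqrt n\,\nu)$, uniformly in $C_0$.

Choose $C_0$ so that $\Lambda$ is $1$-strongly convex in $\sqrt n\,\nu$. The minimizer is then Lipschitz in the other variables. The derivatives of $\min_\nu\Lambda$ are those of $\Lambda$ at the minimizer. Hence $G$ is $O(1)$-smooth in $(\sqrt k\,a,\xi,y)$. All shifts are linear in $\theta$, so $G$ is also jointly smooth in these variables and $\theta$, with a constant depending on $n$.

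Call a variable *dormant* if its absolute value is at most $\theta$. Put $G^\circ=G+\|y\|^2/(2N)$.

**Lemma 3 (Support of the gradient).**

1. *If all variables of the block are dormant, then $G^\circ=0$ and $\nabla_{a,\xi,y}G^\circ=0$.*
2. *Let $y_j$ be $w_l$ with $l\ge2$, or $u_i$ with $i\ge2$. If $y_j$ and its openers are dormant, then $\partial_{y_j}G^\circ=0$.*
3. *If $u_i,w_{n+i},v_i,\xi_i$ are dormant, then $\partial_{v_i}G^\circ=\partial_{\xi_i}G^\circ=0$.*

*Proof.* In part 1, at $\nu=0$ all $r_j$, all $\alpha_j$ and all $v_i-\theta$ are nonpositive. Every term of $\Lambda+\|y\|^2/(2N)$ then vanishes together with its gradient. By convexity, $\nu=0$ is the minimizer.

In parts 2 and 3, dormancy and $\nu\ge0$ give $r_j\le\alpha_j$. By (G2), the gate cancels the derivative of $\frac12(r_j)_+^2$, and a dormant variable has no effect as an opener. In part 3, also $\nabla B(c_i,v_i-\theta)=0$. ∎

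**Lemma 4 (PŁ condition).** *The maximum $\Phi=\max_yG$ is attained, and $\Phi-G\lesssim N\|\nabla_yG\|^2$ everywhere. For $\theta=0$,*
$$\Phi(a,\xi)=\min_{\nu\ge0}\Big\{\frac{N'}2\nu^2+\frac{N-1}2\sum_i(a-\xi_i-\nu)_+^2\Big\},\qquad N'=N-\frac{2n}{N+1}.\tag{7}$$

*Proof.* Fix a point, and let $\nu$ be the minimizer there. Put $\Lambda^*=\inf_{\nu'\ge0}\max_y\Lambda_0$. Gates are nonnegative, so $\Lambda\le\Lambda^*$. Write $g_j=\partial_{y_j}\Lambda$ and $g=\|\nabla_y\Lambda\|$. We show that
$$\Lambda^*-\Lambda\lesssim Ng^2.\tag{8}$$

Let $\pi_j=(r_j)_++\partial_r\Gamma_j\ge0$. Then
$$g_j=\pi_j+e_j-y_j/N .$$
For $y_j=v_i$, the extra term is $e_j=\partial_tB(c_i,v_i-\theta)$. For a $w$- or $u$-coordinate, $e_j\ge0$, and $e_j=0$ unless $y_j$ is an opener of a live gate. In particular, a $w$- or $u$-coordinate whose own gate is not live satisfies
$$g\ge\tau_j-2(y_j)_+.\tag{9}$$

**Step 1: No gate is live.** The derivative of $B(c,t)-\frac12(c-t)_+^2$ in $t$ is $c+t_-$ when $c\ge0$. It is $-\min\{|c|,t_+\}+(c-t)_+$ when $c<0$. Both expressions are nonincreasing in $t$. Thus $\Lambda_0$ is $(1/N)$-strongly concave in $y$.

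If no gate is live, then $\Lambda$ and $\Lambda_0$ have the same value and gradient at our point. So $\Lambda^*-\Lambda\le Ng^2/2$.

From now on, some gate is live. Let $\bar\alpha$ be the largest amplitude of a live gate.

**Step 2: A bound on $c_i$.** Let $y_j=v_i$. If $\pi_j>0$, then $v_i-\theta<c_i$, so $e_j=(v_i-\theta)_+$ and $g_j\ge\pi_j-\theta/N$. Hence
$$\pi_j\le g+\theta\quad\text{for every $v$-coordinate.}\tag{10}$$
Optimality gives $\partial_\nu\Lambda\ge0$. By (G1), the $w$-terms contribute nonpositively to this derivative. Therefore
$$\sum_i(v_i-\theta-|c_i|)_+\le N\nu+k(g+\theta).\tag{11}$$

Let $t_i$ be the amplitude of the gate of $v_i$ if that gate is live, and $0$ otherwise. If $c_i>0$, then $(r_j)_++e_j\ge c_i$, so $g\ge c_i-t_i-v_i/N$. By (11), $v_i\le\theta+c_i+N\nu+k(g+\theta)$. Since $N\ge10k$, we conclude that for every $i$,
$$c_i\le2(\nu+g+\theta+t_i).\tag{12}$$

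**Step 3: A live gate forces $\nu+\theta+\bar\alpha\lesssim g$.**

*Case (a): some $w$-gate is live.* Let $l\ge2$ be the first such index. Then $\nu>(4^l-1)\theta$, so $\theta<\nu/15$ and the target of $w_{l-1}$ is at least $11\nu/15$. By (G3), $w_{l-1}<\theta+\nu/100<\nu/10$. Now (9) gives $\nu\le2g$. All $w$-amplitudes are at most $\nu$.

*Case (b): some $u$- or $v$-gate is live.* Take the first in the order $u_1,v_1,u_2,v_2,\dots$, and let $\alpha$ be its amplitude. Later gates in this order have no larger amplitude.

- If it is the gate of $v_i$, then $u_i<\theta+\alpha/100$, while the target of $u_i$ is $\alpha+\vartheta-3\theta$. By (9), $g\ge(\alpha+\vartheta)/2$.
- If it is the gate of $u_i$, then $\xi_{i-1}<\theta+\alpha/100$. Hence $c_{i-1}\ge0.99\alpha+\vartheta-4\theta-\nu$, and (12) applies with $t_{i-1}=0$.

Either way, $\alpha+\vartheta\le6\nu+4g$. If case (a) also holds, this is $O(g)$. Otherwise we apply (9) to the opener $w_{n+i}<\theta+\alpha/100$, which gives
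$$\nu\le g+4^{2n}\theta+2\theta+\alpha/50\le g+(\alpha+\vartheta)/50 .$$
Then $\alpha+\vartheta\le12g$ and $\nu\le2g$.

This proves the claim of the step. It also shows that if $u_i$ owns or opens a live gate, then its target is at most $\alpha+\vartheta\lesssim g$. By (12), $(c_i)_+\lesssim g$ for all $i$.

**Step 4: Estimate the gap.** For a $w$- or $u$-coordinate, write $q_j=-\frac12(r_j)_+^2-y_j^2/(2N)\le0$. For $u$-coordinates, $q_j$ does not depend on $\nu$.

Take $\nu'=\nu+\max_i(c_i)_+\lesssim g$ in the definition of $\Lambda^*$. All $B$-terms become nonpositive, so
$$\Lambda^*\le O(Ng^2)+\sum_{u\text{-coordinates}}\max q_j .$$
We now bound the terms of $\Lambda$ from below. The gates total at most $4n\bar\alpha^2\lesssim Ng^2$.

If a $u$-coordinate neither owns nor opens a live gate, then $g_j=q_j'$. Strong concavity gives $\max q_j-q_j\le Ng_j^2/2$.

Every other $u$-coordinate, and every $w$-coordinate, has $(\tau_j)_+\lesssim g$. For these we claim $-q_j\lesssim g^2+Ng_j^2$. Indeed, if $r_j>0$, then $y_j<\tau_j$, and so
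$$r_j\le\pi_j+\bar\alpha\le g+(\tau_j)_++\bar\alpha\lesssim g .$$
If $y_j<0$, then $g_j\ge|y_j|/N$. If $y_j>(\tau_j)_++\theta+\bar\alpha$, then $g_j=-y_j/N$. In the remaining range, $|y_j|\lesssim g$. The claim follows.

For a $v$-coordinate, (10) gives $(r_j)_+\lesssim g$. It remains to bound $B(c_i,v_i-\theta)-v_i^2/(2N)$.

- If $v_i<0$, then $B=0$ and $|v_i|\le Ng_j$. The term is at least $-Ng_j^2$.
- If $v_i>\theta$ and $c_i\le0$, then $g_j=-\min\{|c_i|,v_i-\theta\}-v_i/N$. The term is at least $-|g_j|v_i\ge-Ng_j^2$.
- For all other indices, $B\ge0$ and $0\le v_i\le\theta+(c_i)_++(v_i-\theta-|c_i|)_+$. By (11), these $v_i$ sum to $O(Ng)$. Their terms together are at least $-O(Ng^2)$.

Summing proves (8).

**Step 5: The maximum.** By (8) and Lemma 2, $\max_y\min_\nu\Lambda$ is attained and equals $\Lambda^*$. For $\theta=0$, maximize $\Lambda_0$ one coordinate at a time. Each $w_l$ contributes $-\nu^2/(2N+2)$, each $u_i$ contributes $-a_+^2/(2N+2)$, and each $v_i$ contributes $(N-1)(c_i)_+^2/2$. The last term of $G$ cancels the $u$-contributions, which gives (7). ∎

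The function in (7) is nonnegative and positively homogeneous of degree two. It is unchanged when the same number is added to $a$ and to all $\xi_i$. At its minimizer $\nu$,
$$\partial_a\Phi=(N-1)\sum_i(a-\xi_i-\nu)_+=N'\nu .$$
Since $N'\ge N-1$, this implies
$$a-\xi_k\le4\,\partial_a\Phi/N.\tag{13}$$

### B.3 Chaining the blocks

Fix integers $S\ge1$ and $1\le J\le\sqrt n$. Put $k=\lfloor n/J^2\rfloor$ and $E=kJ$.

Form $S$ *stages* of $J$ blocks each. Within a stage, the output of each block is the input of the next. Different blocks have separate dual variables. Let $A_s$ be the first input of stage $s$, and $Z_s$ its last output.

Fix a bounded, nonnegative, nondecreasing $C^\infty$ function $\psi$, with $\psi'$ compactly supported and $\psi'\ge1$ on $[-1,1]$. Set $\gamma_1=1$ and $\gamma_s=1-\chi(Z_{s-1}-\theta)$ for $s\ge2$. Define
$$H=E\sum_{s=1}^S\big[(A_s+\theta)_-^2-\gamma_s\psi(A_s)\big],\qquad f(z,y;\theta)=H+\sum_{\text{blocks}}G .$$
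The vector $z$ lists the primal variables with the following scaling: $A_s$ and $Z_s$ are multiplied by $\sqrt E$, all other inputs by $\sqrt k$, and the rest by $1$.

Each primal variable occurs in at most two blocks. So $f$ is $O(1)$-smooth in $(z,y)$. Summing Lemma 4 over the blocks gives $\max_yf-f\lesssim N\|\nabla_yf\|^2$.

Let $P(z)=\max_yf(z,y;0)$. Nonnegativity and homogeneity of (7), together with the compact supports of $\psi'$ and $\chi'$, give
$$P(z)\ge-O(ES),\qquad\langle\nabla P(z),z\rangle\ge-O(ES).\tag{14}$$

**Lemma 5.** *If $\|\nabla P(z)\|\le\sqrt E/4$, then $Z_S>1/2$.*

*Proof.* In this proof, partial derivatives are taken in the unscaled variables. The squared scale factors in one stage sum to at most $4E$. By Cauchy–Schwarz, the partial derivatives of $P$ over any subset of a stage sum to at least $-E/2$. Both $\partial_{A_s}H$ and $\partial_{Z_s}H$ are nonpositive.

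Suppose $\gamma_s=1$. Sum the derivatives over all of stage $s$. The blocks cancel by translation invariance, so $\partial_{A_s}H\ge-E/2$. If $A_s\le1$, then $\partial_{A_s}H\le-E$. Hence $A_s>1$.

Next, sum over the $\xi$-variables of blocks $j,\dots,J$ of this stage. The sum is $-\partial_a\Phi_j+\partial_{Z_s}H$, where $\Phi_j$ is the function (7) for block $j$. Thus $\partial_a\Phi_j\le E/2$. By (13),
$$A_s-Z_s\le2JE/N\le2n/N\le1/5 .$$
Therefore $Z_s>4/5$ and $\gamma_{s+1}=1$. Induction on $s$ finishes the proof. ∎

Put $f^\circ=f+\|y\|^2/(2N)$. A descent query *reveals* each primal variable in which $f^\circ$ has a nonzero partial derivative at the queried point. An ascent query does the same for dual variables. The threshold $\theta$ may differ between queries.

**Lemma 6.** *Suppose that, at every query, all variables not previously revealed are dormant. If $Z_S$ is revealed using at most $R$ rounds and $N_y$ ascent queries, then*
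$$JS\le R/k+N_y/n,\qquad JS\le R,\qquad kJS\le N_y.\tag{15}$$

*Proof.* We have $\partial_{Z_s}H=0$ when $Z_s$ is dormant. We also have $\partial_{A_{s+1}}H=0$ when both $Z_s$ and $A_{s+1}$ are dormant.

Consider a block together with all later blocks. By these facts and Lemma 3(1), the first of their variables to be revealed is the input of that block, and it is revealed alone. Also, $A_{s+1}$ is revealed only after $Z_s$.

Assign to each block the queries after its input is revealed, up to and including the query that reveals its output. These $JS$ intervals are disjoint. During such an interval, neither $H$ nor a later block contributes to the derivative in the output. There are two cases.

*Some $w_{n+i}$ is revealed in the interval.* By Lemma 3(2), the variables $w_1,\dots,w_{n+i}$ are revealed by distinct ascent queries. The interval thus contains at least $n\ge k$ ascent queries. It ends with a descent query, so it also contains a round.

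*No $w_{n+i}$ is revealed in the interval.* By Lemma 3(3), neither $v_i$ nor $\xi_i$ is revealed until after $u_i$. By Lemma 3(2), $u_{i+1}$ is revealed only after $\xi_i$. So $u_1,\xi_1,u_2,\dots,u_k,\xi_k$ are revealed in this order. The interval contains at least $k$ rounds and $k$ ascent queries.

Summing over the intervals proves (15). ∎

### B.4 Hiding the coordinates

To handle queries of unbounded norm, we let the threshold grow with the query. In this subsection, $O_*$ hides constants that depend only on $n,J,S$.

Let $U$ and $V$ be matrices with $d$ rows and orthonormal columns. They have one column for each primal and each dual variable, respectively. For $\omega\in(0,1]$ and $x,y\in\mathbb R^d$, define
$$F_\theta(x,y)=f^\circ(U^\top x,V^\top y;\theta)-\frac{\|y\|^2}{2N}+\frac\omega2\|x\|^2,\qquad\phi_\theta=\max_yF_\theta .$$
The component of $y$ orthogonal to the columns of $V$ enters only through a $(1/N)$-strongly concave quadratic. So, for fixed $\theta$, the function $F_\theta$ is $O(1)$-smooth and $\phi_\theta-F_\theta\lesssim N\|\nabla_yF_\theta\|^2$.

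Put $\rho^2=1+\|x\|^2$ and $\varrho^2=\rho^2+\|y\|^2$. Taking $\nu=0$ in each block and using $B(c,t)\le|ct|$ gives
$$F_0(x,y)-F_0(x,0)\le O_*(\rho^2+\rho\|y\|)-\|y\|^2/(2N).$$
Hence there is $1\le K=O_*(1)$ such that
$$\|y\|\ge K\rho\quad\Longrightarrow\quad\phi_0-F_0\ge\frac{\|y\|^2}{4N}\ \text{ and }\ \|\nabla_yF_0\|\gtrsim\frac{\|y\|}N.\tag{16}$$

For $\eta\in(0,1]$, the hard instance is
$$F(x,y)=F_{\theta(x,y)}(x,y),\qquad\theta(x,y)=\eta\Big(\rho^2+\|y\|^2\Big[1-\chi\Big(\frac{\|y\|^2}{K^2\rho^2}-1\Big)\Big]\Big)^{1/2}.$$
For $\|y\|\le K\rho$, we have $\theta=\eta\rho$ and $\nabla_y\theta=0$. The ratio $\theta/\eta$ is a smooth positive function of $(\rho^2,\|y\|^2)$, homogeneous of degree $1/2$, on the closed quadrant minus the origin. Therefore
$$\frac{\eta\varrho}{2K}\le\theta\le\eta\varrho,\qquad\|\nabla\theta\|=O_*(\eta),\qquad\|\nabla^2\theta\|=O_*(\eta/\varrho).\tag{17}$$

**Lemma 7.** *One can choose $\omega$ and then $\eta$, depending only on $n,J,S$, so that the following hold for all $d,U,V$.*

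1. *$F$ is $O(1)$-smooth, $\phi=\max_yF$ is attained, and $\phi-F\lesssim n\|\nabla_yF\|^2$.*
2. *$F(0,0)=\phi(0)$ and $\phi(0)-\inf\phi\lesssim ES$.*
3. *If $\|\nabla\phi(x)\|\le\sqrt E/20$, then $Z_S$ is not dormant at $(x,0)$.*

*Proof.* **Part 1.** The function $f$ is jointly $O_*(1)$-smooth in $(z,y,\theta)$, so $|\partial_\theta f|=O_*(\varrho)$ for $0\le\theta\le\varrho$. By the chain rule and (17), $\nabla F$ has Lipschitz constant $O(1)+O_*(\eta)$, and
$$|F-F_0|=O_*(\eta\varrho^2),\qquad\|\nabla F-\nabla F_0\|=O_*(\eta\varrho).\tag{18}$$
By (16), the maximizers of $F_0(x,\cdot)$ have norm at most $K\rho$. By Lemma 2, every maximizer of either $F_0(x,\cdot)$ or $F_{\eta\rho}(x,\cdot)$ lies within $O_*(\eta\rho)$ of a maximizer of the other. Thus $|\phi_{\eta\rho}-\phi_0|=O_*(\eta\rho^2)$.

We claim that $0\le\phi_{\eta\rho}-F\lesssim N\|\nabla_yF\|^2$ everywhere. For $\|y\|\le K\rho$, this is the inequality for fixed $\theta$. For $\|y\|>K\rho$, use (16) and (18). When $\eta$ is small, the gap and the gradient norm are each within a factor $2$ of those of $F_0$, and the claim follows.

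Lemma 2 now shows that the maximum is attained and that $\phi=\phi_{\eta\rho}$. Its maximizers have norm at most $K\rho$. Applying Lemma 1 at nearby maximizers of $F$ and $F_0$ gives
$$\nabla\phi(x)=U\nabla P(U^\top x)+\omega x+O_*(\eta\rho).\tag{19}$$

**Part 2.** All variables are dormant at the origin. By Lemma 3(1), $\nabla_yF(0,0)=0$, so $\phi(0)=F(0,0)\le0$. By (14),
$$\phi(x)\ge-O(ES)+\tfrac\omega2\|x\|^2-O_*(\eta\rho^2).$$
This is at least $-O(ES)$ when $\eta/\omega$ is small.

**Part 3.** Take the inner product of (19) with $x$ and use (14). For small $\eta/\omega$,
$$\tfrac\omega2\|x\|^2\le\tfrac{\sqrt E}{20}\|x\|+O_*(1).$$
Hence $\omega\|x\|\le\sqrt E/10+O_*(\sqrt\omega)$. Choose $\omega$ so that this is at most $3\sqrt E/20$. Then $\rho=O_*(1/\omega)$, and (19) gives
$$\|\nabla P(U^\top x)\|\le\sqrt E/5+O_*(\eta/\omega).$$
For small $\eta$, Lemma 5 yields $Z_S>1/2>\eta\rho=\theta(x,0)$. ∎

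### B.5 Proof of Theorem 3

**Step 1: Scaling.** Let $L_0$ be the absolute smoothness constant in Lemma 7. Consider
$$\frac{L\zeta^2}{L_0}F\Big(\frac x\zeta,\frac y\zeta\Big),\qquad\zeta=\frac{20L_0\epsilon}{L\sqrt E},$$
started at the origin. This function is $L$-smooth, has PŁ constant $\Omega(L/n)$, and has initial gap $O(S\epsilon^2/L)$. Its $\epsilon$-stationary points correspond to the points in Lemma 7(3).

Take $n=\lfloor c\kappa\rfloor$ and $S=\lfloor cT\rfloor$ for a small absolute constant $c$. Then Assumptions 1–3 hold for every admissible $J$. We continue in unscaled coordinates.

**Step 2: Unrevealed variables stay dormant.** Draw $U$ and $V$ independently and uniformly. Let $Q$ bound the number of queries and let $d_0$ be the total number of columns. Treat the output $\hat x$ as one more query point $(\hat x,0)$.

Fix the algorithm's random seed. Enlarge the answer to a query so that it consists of $U^\top x$, $V^\top y$, and the columns of the variables that the query reveals. This determines the true answer, because
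$$\nabla_xF=U\nabla_zf^\circ+\partial_\theta f\,\nabla_x\theta+\omega x,\qquad\nabla_yF=V\nabla_yf^\circ+\partial_\theta f\,\nabla_y\theta-y/N .$$

Let $\mathcal H_t$ be the span of $x_1,\dots,x_{t-1}$ and the columns of $U$ revealed before query $t$. Let $b_t$ be the normalized projection of $x_t$ on $\mathcal H_t^\perp$, or zero if that projection vanishes.

Applying to $U$ an orthogonal map that fixes $\mathcal H_t$ pointwise leaves all earlier answers unchanged. By induction on $t$, the conditional law of $U$ is invariant under these maps. Therefore
$$\mathbb E\|U^\top b_t\|^2\le\frac{d_0}{d-Q-d_0}.$$
Let $\beta=\eta/(4K)$. For large $d$, Markov's inequality gives $\sum_t\|U^\top b_t\|^2\le\beta^2$ with probability at least $0.9$.

On this event, write $x_t=\sum_{s\le t}\lambda_sb_s+U\lambda'$. The sum runs over the nonzero $b_s$, which are orthonormal, and $\lambda'$ is supported on previously revealed columns. Then
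$$\|x_t\|^2\ge\|\lambda\|^2+\|\lambda'\|^2-2\beta\|\lambda\|\|\lambda'\|\ge(1-\beta^2)\|\lambda\|^2 .$$
By (17), every unrevealed column $U_j$ satisfies
$$|\langle U_j,x_t\rangle|\le\beta\|\lambda\|\le2\beta\|x_t\|\le\theta(x_t,y_t).$$
All scale factors in $z$ are at least $1$, so the corresponding variable is dormant. The same argument applies to $V$. Thus, with probability at least $0.8$, all unrevealed variables are dormant at every query and at the output.

**Step 3: Counting.** The algorithm succeeds with probability at least $1/2$ on every instance. So some run both succeeds and lies in the event of Step 2. By Lemma 7(3), that run reveals $Z_S$. Hence (15) holds for every integer $1\le J\le\sqrt n$.

Taking $J=1$ gives $N_y\ge nS$. Taking $J=\lfloor\sqrt n\rfloor$ gives $R\ge\sqrt n\,S/2$.

Finally, let $J=\lceil2N_y/(nS)\rceil\le3N_y/(nS)$. If $J\le\sqrt n$, the first inequality in (15) gives
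$$R\ge\frac{kJS}2\ge\frac{nS}{4J}\ge\frac{n^2S^2}{12N_y}.$$
Otherwise $N_y\ge n^{3/2}S/3$, and so $RN_y\ge n^2S^2/6$. Since $n\gtrsim\kappa$ and $S\gtrsim T$, the theorem follows. ∎

### B.6 Proof of Corollary 1

Necessity follows from Theorem 3, because the number of rounds is at most $N_x$.

For sufficiency, set $\sqrt p=\min\{2^{-1/2},N_x/(C\kappa T)\}$. The first condition gives $p\ge1/\kappa$. Also $\kappa T\sqrt p\le N_x/C$, and the other two conditions give $\kappa T/\sqrt p\le\sqrt2\,N_y/C$. Apply Theorem 2 with $C$ large. ∎

## Appendix C. Proofs in Section 4.4

**Proof of Corollary 2.** Such an algorithm has $N_y\le m(N_x+1)$. Theorem 3 therefore gives both $N_x\gtrsim\kappa T/\sqrt m$ and $N_x\gtrsim\sqrt\kappa\,T$.

Conversely, apply Theorem 2 with $p=\max\{1/(m+1),1/\kappa\}$. Insert an unused descent query after every $m$ consecutive ascent queries. This adds at most $N_y/m\lesssim\kappa T\sqrt p$ descent queries. ∎

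**Proof of Proposition 1.** An algorithm whose cost never exceeds $\mathcal C$ has $N_x\le\mathcal C/c_x$ and $N_y\le\mathcal C/c_y$. The three inequalities of Corollary 1 give the three terms of the lower bound.

The method of Theorem 2 costs $O\big(\kappa T(c_x\sqrt p+c_y/\sqrt p)\big)$. For the stated $p$, this is:

- $O(\kappa c_yT)$ when $c_y/c_x\ge1/2$;
- $O(\kappa\sqrt{c_xc_y}\,T)$ when $1/\kappa\le c_y/c_x\le1/2$;
- $O(\sqrt\kappa\,c_xT)$ when $c_y/c_x\le1/\kappa$. ∎
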